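# Uniform Global Linear Convergence of the KKT Residual of the Generalized ADMM with Line-Searched Relaxation on Piecewise Linear-Quadratic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized alternating direction method of multipliers (GADMM) converges linearly on solvable convex problems whose subdifferentials are piecewise linear multifunctions. Its global rate, however, depends on the starting point and on offsets such as right-hand sides and linear costs, and can be arbitrarily close to one. We show that, for the KKT residual, a line search on the relaxation factor removes this dependence. The penalty is fixed and the subproblems are solved exactly. Let $R$ be the initial distance to the fixed-point set. First, with a constant factor in $(0,2)$, the residual after $k$ iterations is at most $CR/(k+1)$. Neither bounded nor predetermined factors can improve this order for all $k$. Second, with an explicit line search that allows factors above $2$, the residual is at most $4R\rho^k$ with $\rho<1$. Accuracy $\varepsilon\le R$ then costs at most $C'\ln(4R/\varepsilon)$ subproblem solves, including those of the search. The constants $C,C',\rho$ depend only on the parameters of the method and the matrices of the problem. They may be exponentially bad in the dimension. No rank, uniqueness or strict complementarity assumption is needed.

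**Key words.** generalized alternating direction method of multipliers, global linear convergence rate, piecewise linear multifunction, relaxation factor, line search

**AMS subject classifications.** 90C25, 65K10

## 1. Introduction

This paper concerns the two-block convex program

$$\min\ f_1(x_1)+f_2(x_2)\quad\text{s.t.}\quad A_1x_1+A_2x_2=b,\quad x_1\in\mathcal X_1,\ x_2\in\mathcal X_2. \tag{1}$$

Here $A_i\in\mathbb R^{\ell\times n_i}$, $b\in\mathbb R^\ell$, each $\mathcal X_i\subseteq\mathbb R^{n_i}$ is a polyhedron, and each $f_i:\mathbb R^{n_i}\to\mathbb R$ is convex. With a penalty $\beta>0$ and relaxation factors $\alpha_k>0$, the GADMM is

$$x_1^{k+1}\in\operatorname*{argmin}_{x_1\in\mathcal X_1}\Big\{f_1(x_1)-\langle\lambda^k,A_1x_1\rangle+\tfrac\beta2\|A_1x_1+A_2x_2^k-b\|^2\Big\}, \tag{2}$$

$$x_2^{k+1}\in\operatorname*{argmin}_{x_2\in\mathcal X_2}\Big\{f_2(x_2)-\langle\lambda^k,A_2x_2\rangle+\tfrac\beta2\|\alpha_kr^k+A_2(x_2-x_2^k)\|^2\Big\}, \tag{3}$$

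$$\lambda^{k+1}=\lambda^k-\beta\big(\alpha_kr^k+A_2(x_2^{k+1}-x_2^k)\big), \tag{4}$$

where $r^k:=A_1x_1^{k+1}+A_2x_2^k-b$ is the *residual*. The choice $\alpha_k=1$ gives the ADMM of [1, 2]. Factors in $(0,2)$ were introduced by Eckstein and Bertsekas [3].

Under strong convexity, smoothness and rank conditions, the method has a global linear rate determined by a few moduli [4, 5]. Much work has gone into removing these assumptions. Boley [6] and Han and Yuan [7] obtained local linear convergence for quadratic programs. Yang and Han [8] proved global linear convergence of the ADMM when $\partial f_1$ and $\partial f_2$ are *piecewise linear multifunctions*, meaning that their graphs are finite unions of polyhedra. Peng and Zhang [9] established local and global linear rates for the GADMM on the same class. Their analysis rests on error bounds for such multifunctions [10, 11]. Van Treek, Peña, Vera and Zuluaga [12] expressed the local rate of any piecewise linear averaged iteration through Hoffman constants. The standard example is the LASSO,

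$$\min\ \tfrac12\|Ex_1-d\|^2+\nu\|x_2\|_1\quad\text{s.t.}\quad x_1-x_2=0,\quad x_1,x_2\in\mathbb R^n. \tag{5}$$

There is a gap between the local and the global results. For (5), the local rate can be bounded in terms of $E$ and the parameters of the method, but it applies in a neighborhood that depends on $d$ and $\nu$. The global rate depends on $d$, $\nu$ and the starting point. This dependence is real: the iterates can move with a small constant step for a very long time [6]. Related slow stages are studied in [13, 14]. The standard bound that is free of this dependence is the $O(k^{-1/2})$ residual bound for general convex problems [15], which is sharp for that class even in fixed dimension [16].

Long steps are a natural remedy. Giselsson, Fält and Boyd [17] proposed a line search along the residual, and other extrapolations appear in [18, 19]. These works prove convergence or local acceleration. To our knowledge, they give no global linear rate independent of the data. For linear programming, Cole, Hertrich, Tao and Végh [20] obtained a complexity bound with only logarithmic dependence on the non-matrix data. Their method calls a fast gradient method inside a variable-fixing recursion. Its bound is polynomial in the dimensions and in a condition measure of the matrix, and cubic in the logarithm of the accuracy.

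This leads to the following question. *Can the relaxation factor alone give the GADMM a global linear rate that, like the local rate, depends on the problem only through its matrices?*

We answer it affirmatively, in terms of the residual, for every solvable problem (1) with piecewise linear subdifferentials. The proof has two parts. The norm of the residual can stall only at finitely many values, which it approaches at a uniform linear rate. Once it is close to such a value, one line search takes it below that value. The resulting constant contains the number of pieces, so it does not give a polynomial-time bound. For linear programs it improves on [20] in the dependence on the accuracy, but not in the dependence on the dimension.

Section 2 contains the preliminaries. Section 3 proves the basic inequality. Section 4 derives a uniform $O(1/k)$ rate for a constant factor, and Section 5 proves the uniform linear rate with line search. Section 6 gives examples that limit possible improvements, and Section 7 concludes.

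## 2. Preliminaries

### 2.1. Notation and definitions

We write $\|\cdot\|$ for the Euclidean norm and $N_{\mathcal X}$ for the normal cone of $\mathcal X$. The following assumptions hold throughout.

**Assumption 1.** Problem (1) has an optimal solution.

**Assumption 2.** $\partial f_1$ and $\partial f_2$ are piecewise linear multifunctions.

The operator $F_i:=\partial f_i+N_{\mathcal X_i}$ is the subdifferential of $f_i$ plus the indicator of $\mathcal X_i$. It is monotone and piecewise linear [10]. Fix a representation

$$\operatorname{gph}F_i=\bigcup_{j=1}^{N_i}\{(x,\xi):B_{ij}x+C_{ij}\xi\le c_{ij}\},\qquad i=1,2. \tag{6}$$

We call $A_1,A_2,B_{ij},C_{ij}$ the *matrices* of the problem, and $b,c_{ij}$ its *offsets*. We fix $\beta>0$ and a nominal factor $\alpha\in(0,2)$. A constant is *uniform* if it depends only on $\alpha$, $\beta$ and the matrices.

In (5), $d$ and $\nu$ enter only the offsets. In a convex quadratic program, the same is true of all linear costs, right-hand sides and bounds.

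Since the objective is finite and the constraints are polyhedral, Assumption 1 gives a solution of the KKT system

$$A_1^\top\lambda^*\in F_1(x_1^*),\qquad A_2^\top\lambda^*\in F_2(x_2^*),\qquad A_1x_1^*+A_2x_2^*=b. \tag{7}$$

We use two facts from [22, Proposition 12.30 and Corollary 11.16]. A closed proper convex function has a piecewise linear subdifferential if and only if it is piecewise linear-quadratic. Such a function attains its infimum whenever the infimum is finite. We also need Hoffman's bound.

**Lemma 2.1** [21]**.** For every matrix $B$ there is a constant $H_B$ such that
$$\operatorname{dist}(y,\{y':By'\le c\})\le H_B\|(By-c)_+\|$$
for all $y$ and all $c$ for which this polyhedron is nonempty.

### 2.2. The residual map

For $z\in\mathbb R^\ell$, consider the following system in $(x_1,x_2,\lambda,r)$:

$$z=A_2x_2+\lambda/\beta,\quad A_2^\top\lambda\in F_2(x_2),\quad r=A_1x_1+A_2x_2-b,\quad A_1^\top(\lambda-\beta r)\in F_1(x_1). \tag{8}$$

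The next lemma is the Douglas–Rachford form of the method [3].

**Lemma 2.2.** For every $z$, system (8) is solvable and its component $r=:G(z)$ is unique. The set $Z^*:=G^{-1}(0)$ is nonempty, and

$$\langle G(z)-G(z'),z-z'\rangle\ge\|G(z)-G(z')\|^2\qquad\forall z,z'. \tag{9}$$

*Proof.* The first two conditions say that $x_2$ minimizes $f_2+\frac\beta2\|A_2\cdot-z\|^2$ over $\mathcal X_2$ and that $\lambda=\beta(z-A_2x_2)$. The last two say that $x_1$ solves (2) with $(x_2,\lambda)$ in place of $(x_2^k,\lambda^k)$. By (7), $f_i(x)\ge f_i(x_i^*)+\langle\lambda^*,A_i(x-x_i^*)\rangle$ on $\mathcal X_i$. Both subproblems are therefore bounded below, and so have solutions.

Let $\Delta$ denote differences between solutions for $z$ and $z'$. Monotonicity gives
$$\langle\Delta\lambda,A_2\Delta x_2\rangle\ge0,\qquad\langle\Delta\lambda-\beta\Delta r,\Delta r-A_2\Delta x_2\rangle\ge0.$$
Their sum is $\beta(\langle\Delta r,\Delta z\rangle-\|\Delta r\|^2)\ge0$. This proves uniqueness and (9). Finally, (8) with $r=0$ reduces to (7). ∎

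In particular, $G$ is 1-Lipschitz and $\|G(z)\|\le\operatorname{dist}(z,Z^*)$.

By (3) and (4), $A_2^\top\lambda^k\in F_2(x_2^k)$ for all $k\ge1$. We assume this for $k=0$ too, which costs at most one preliminary iteration. Put $z^k:=A_2x_2^k+\lambda^k/\beta$. Then $(x_1^{k+1},x_2^k,\lambda^k,r^k)$ solves (8) for $z^k$, and (4) becomes

$$z^{k+1}=z^k-\alpha_kr^k,\qquad r^k=G(z^k). \tag{10}$$

The point $z^0$ is arbitrary, and we write $R:=\operatorname{dist}(z^0,Z^*)$. The triple $(x_1^{k+1},x_2^k,\lambda^k)$ violates the three conditions in (7) by at most $\beta\|A_1\|\|r^k\|$, $0$ and $\|r^k\|$, respectively. Thus $r^k$ is a KKT residual. One evaluation of $G$ requires one subproblem of each type, the same as one GADMM iteration.

**Lemma 2.3.** There are uniform constants $N$, $M\le N$ and $H\ge1$ with the following properties.

(a) $\mathbb R^\ell$ is covered by at most $N$ nonempty polyhedra $P_j$, on each of which $G$ is affine.

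(b) Let $v_j$ be the element of least norm of $G(P_j)$. For every $z\in P_j$ there is $z'$ with $G(z')=v_j$ and $\|z-z'\|\le H\|G(z)-v_j\|$.

(c) Every line is a union of at most $M$ intervals on each of which $G$ is affine.

*Proof.* Replace each inclusion in (8) by membership in one of the polyhedra in (6). This gives $N:=N_1N_2$ polyhedra $\Pi_j$ in the variables $(z,x_1,x_2,\lambda,r)$, whose coefficient matrices depend only on $\beta$ and the matrices of the problem. Let $P_j$ be the projection of $\Pi_j$ onto $z$, and discard the empty ones. By Lemma 2.2, the $P_j$ cover $\mathbb R^\ell$. The graph of $G$ over $P_j$ is a projection of $\Pi_j$, hence convex. So $G$ is affine on $P_j$, and $G(P_j)$ is a polyhedron. This proves (a), and (c) with $M=N$.

For (b), append the equation $r=v_j$ to the system defining $\Pi_j$. The enlarged system is feasible, and a point of $\Pi_j$ above $z$ violates only the new equation. Apply Lemma 2.1, and let $H$ be the maximum of $1$ and the Hoffman constants of all $N$ enlarged coefficient matrices. ∎

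Any $N,M,H$ satisfying (a)–(c) may be used below. For (5), $G(z)$ is an affine function of $z$ and its soft thresholding, so one can take $N=3^n$ and $M=2n+1$.

We call the numbers $\|v_j\|$ the *levels*. There are at most $N$ of them, and $0$ is one. Their values depend on the offsets and can be arbitrarily small or close together. Let $\delta_*$ be the least positive level, with $\delta_*=\infty$ if there is none.

## 3. A basic inequality for the GADMM

In this section we show that the residual approaches the nearest level below it at a uniform linear rate. Define the uniform constants

$$a:=\min\{\alpha,1\},\qquad K:=\max\Big\{4,\frac{\alpha}{2-\alpha}\Big\},\qquad q:=\lceil6H/a\rceil,\qquad T:=q\lceil4qK\rceil.$$

For fixed $\alpha$ we have $T=O(H^2)$. We call step $k$ of (10) *dissipative* if

$$\alpha_k\ge a\quad\text{and}\quad\|r^{k+1}-r^k\|^2\le K\big(\|r^k\|^2-\|r^{k+1}\|^2\big). \tag{11}$$

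A dissipative step does not increase the norm of the residual. Its factor may be arbitrarily large.

**Lemma 3.1.** A step with $\alpha_k=\alpha$ is dissipative, and

$$\|z^{k+1}-z^*\|^2\le\|z^k-z^*\|^2-\alpha(2-\alpha)\|r^k\|^2\qquad\forall z^*\in Z^*. \tag{12}$$

*Proof.* By (9), $\alpha\langle r^k,r^k-r^{k+1}\rangle\ge\|r^k-r^{k+1}\|^2$. Hence
$$\|r^k\|^2-\|r^{k+1}\|^2=2\langle r^k,r^k-r^{k+1}\rangle-\|r^k-r^{k+1}\|^2\ge\tfrac{2-\alpha}{\alpha}\|r^k-r^{k+1}\|^2.$$
Inequality (12) follows by expanding the square and using $\langle r^k,z^k-z^*\rangle\ge\|r^k\|^2$. ∎

The usual error-bound argument compares an iterate with a solution, which may be very far away. We compare it instead with a point of least residual in its own piece.

**Lemma 3.2.** If $z^k\in P_j$ and steps $k,\dots,k+q-1$ are dissipative, then

$$\|r^k\|^2-\|r^{k+q}\|^2\ge\frac{\|r^k\|^2-\|v_j\|^2}{4qK}. \tag{13}$$

*Proof.* We may take $k=0$. Put
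$$v:=v_j,\qquad\Gamma:=\|r^0\|^2-\|v\|^2,\qquad D:=\|r^0\|^2-\|r^q\|^2\ge0.$$
Suppose that (13) fails, so that $qKD<\Gamma/4$ and $\Gamma>0$.

Since $v$ is the projection of $0$ onto the convex set $G(P_j)$, we have $\langle v,r^0-v\rangle\ge0$. Hence $\|r^0-v\|^2\le\Gamma$. Lemma 2.3(b) gives $z'$ with $G(z')=v$ and $\|z^0-z'\|\le H\sqrt\Gamma$.

By (11) and the Cauchy–Schwarz inequality,
$$\|r^i-r^q\|^2\le qKD<\Gamma/4\qquad(0\le i\le q).$$
In particular, $\|r^q-v\|\le\frac32\sqrt\Gamma$. Moreover, since $D<\Gamma/4$,
$$2\langle r^q-v,r^i\rangle=\|r^q\|^2-\|v\|^2+\|r^i-v\|^2-\|r^i-r^q\|^2>\Gamma-D-\Gamma/4>\Gamma/2.$$

Now apply the monotonicity of $G$ at $z'$ and $z^q=z^0-\sum_{i<q}\alpha_ir^i$:
$$0\le\langle r^q-v,z^0-z'\rangle-\sum_{i<q}\alpha_i\langle r^q-v,r^i\rangle<\tfrac32H\Gamma-\tfrac14qa\Gamma\le0.$$
This is a contradiction. ∎

Let $\delta(k)$ be the largest level not exceeding $\|r^k\|$. A *phase* is a maximal set of consecutive indices on which $\delta(k)$ is constant.

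**Theorem 3.1.** Under Assumptions 1 and 2, suppose that every step is dissipative. Then there are at most $N$ phases, and for all integers $k,t\ge0$,

$$\|r^{k+t}\|^2-\delta(k)^2\le\exp(-\lfloor t/T\rfloor)\,\big(\|r^k\|^2-\delta(k)^2\big). \tag{14}$$

*Proof.* The sequences $\|r^k\|$ and $\delta(k)$ are nonincreasing, which gives the first claim.

If $\|r^{k+t}\|<\delta(k)$, the left side of (14) is negative. Otherwise $\delta(i)=\delta(k)$ for $k\le i\le k+t$. If $z^i\in P_j$, then $\|v_j\|\le\|r^i\|$, so $\|v_j\|\le\delta(k)$. By Lemma 3.2, each block of $q$ steps therefore multiplies $\|r^i\|^2-\delta(k)^2$ by at most $1-1/(4qK)$. The $t$ steps contain at least $\lceil4qK\rceil\lfloor t/T\rfloor$ such blocks, and (14) follows. ∎

**Corollary 3.1.** Under the same hypotheses, if $\|r^k\|<\delta_*$, then for all $t\ge0$,
$$\operatorname{dist}(z^{k+t},Z^*)\le H\|r^{k+t}\|\le H\exp(-\tfrac12\lfloor t/T\rfloor)\|r^k\|.$$

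*Proof.* Here $\delta(k)=0$, and every piece containing $z^{k+t}$ has $v_j=0$. Apply Lemma 2.3(b) and (14). ∎

**Remark 3.1.** For a constant factor, Corollary 3.1 is the known local linear convergence [9, 12]. The idea of applying Hoffman's bound piece by piece goes back to [10], and the threshold $\delta_*$ appears in the proof of [12, Theorem 4]. The new point is that (14) also holds above this threshold and for unbounded factors.

## 4. Uniform sublinear convergence of the GADMM with a constant factor

Theorem 3.1 does not bound the length of a phase. It does bound the total variation of the residual, and this improves the general $O(k^{-1/2})$ rate.

**Lemma 4.1.** If every step is dissipative, then for every $s\ge0$,
$$\sum_{k\ge s}\|r^{k+1}-r^k\|\le4\sqrt{KTN}\,\|r^s\|.$$

*Proof.* Restarting the sequence at $z^s$, we may take $s=0$. Consider a phase with first index $p$, and put $\Gamma:=\|r^p\|^2-\delta(p)^2$. Let $D$ be the sum of $\|r^k\|^2-\|r^{k+1}\|^2$ over the indices $k$ of this phase. Then $\Gamma\le D$. Indeed, a finite phase ends with the residual falling below $\delta(p)$, and in an infinite phase $\|r^k\|\to\delta(p)$ by (14).

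Group the steps that stay within the phase according to $i=\lfloor(k-p)/T\rfloor$. By (14), the squared residual decreases by at most $e^{-i}\Gamma$ in group $i$. By (11) and Cauchy–Schwarz, that group contributes at most $e^{-i/2}\sqrt{KT\Gamma}$ to the sum. The step leaving the phase, if there is one, contributes at most $\sqrt{KD}$. Since $\sum_{i\ge0}e^{-i/2}<3$, the phase contributes at most $4\sqrt{KTD}$.

There are at most $N$ phases, and their numbers $D$ sum to at most $\|r^0\|^2$. Cauchy–Schwarz completes the proof. ∎

**Theorem 4.1.** Under Assumptions 1 and 2, the GADMM with $\alpha_k\equiv\alpha\in(0,2)$ satisfies

$$\|r^k\|\le\frac{20\sqrt{KTN}}{\alpha}\cdot\frac{R}{k+1}\qquad\forall k\ge0. \tag{15}$$

*Proof.* Let $z^*$ be the point of $Z^*$ nearest to $z^0$. By (12), $\|z^i-z^*\|\le R$ for all $i$. For $s\le k$, summation by parts gives
$$\alpha\sum_{i=s}^k\|r^i\|^2=\langle r^s,z^s-z^*\rangle+\sum_{i=s}^k\langle r^{i+1}-r^i,z^{i+1}-z^*\rangle-\langle r^{k+1},z^{k+1}-z^*\rangle.$$
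The last inner product is nonnegative by (9). Put $\Lambda:=5\sqrt{KTN}\,R/\alpha$. Lemma 4.1 and the monotonicity of $\|r^i\|$ yield
$$(k-s+1)\|r^k\|^2\le\Lambda\|r^s\|.$$

We deduce $\|r^k\|\le4\Lambda/(k+1)$ by induction. For $k=0$, take $s=0$. For $k\ge1$, take $s=\lfloor k/2\rfloor$. Both $s+1$ and $k-s+1$ are at least $(k+1)/2$, so $\|r^k\|^2\le16\Lambda^2/(k+1)^2$. ∎

## 5. Uniform global linear convergence of the GADMM with line search

Example 6.1 below shows that a uniform linear rate requires factors that are both unbounded and adaptive. As in [17], we search along the residual. Our rule for selecting the factor is different: it looks for a place where a monotone scalar function increases abruptly.

Fix $z$ with $r:=G(z)\ne0$, and define for $h\ge0$
$$g(h):=G(z-hr),\qquad\psi(h):=\langle r,r-g(h)\rangle.$$
By (9),

$$\|g(h)-g(h')\|^2\le(h-h')\big(\psi(h)-\psi(h')\big)\qquad(0\le h'\le h). \tag{16}$$

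Hence $\psi$ is nondecreasing, with $\psi(0)=0$.

**Search.**

1. Let $h$ be the first of $1,2,4,\dots$ with $\psi(h)>\frac12\|r\|^2$.
2. By bisection, find the least integer $h'\in[1,h]$ with $\psi(h')>\psi(h)/(16h)$.
3. If $h'=h$, return $h$. Otherwise replace $h$ by $h'$ and go to step 2.

**Algorithm 5.1.** Repeat the following cycle.

1. Run the search at the current point. Let $c$ be the number of evaluations of $G$ that it uses.
2. Take one step of (2)–(4) with the returned factor (a *search step*).
3. Take $c$ steps with the factor $\alpha$ (*ordinary steps*).

If a residual vanishes, we stop and regard the sequence as constant from then on.

The algorithm does not use $N$, $M$, $H$, $R$ or the target accuracy. It stores a fixed number of vectors. Since $\beta$ never changes, matrix factorizations in the subproblems can be reused.

In the next two lemmas, $Q:=\operatorname{dist}(z,Z^*)/\|r\|\ge1$.

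**Lemma 5.1.** The search uses at most $8M\log_2(4Q)$ evaluations of $G$. It returns an integer $h\in[1,Q^2]$ with

$$\psi(h-1)\le\frac{\psi(h)}{16h},\qquad\psi(h)\ge\tfrac12(16Q^2)^{1-3M}\|r\|^2. \tag{17}$$

*Proof.* Let $z^*$ be the point of $Z^*$ nearest to $z$. Applying (9) at $z-hr$ and $z^*$ gives
$$h\big(\|r\|^2-\psi(h)\big)=h\langle g(h),r\rangle\le\langle g(h),z-z^*\rangle-\|g(h)\|^2\le\tfrac14Q^2\|r\|^2.$$
Thus $\psi(h)\le\frac12\|r\|^2$ implies $h\le Q^2/2$. Step 1 therefore ends at a power of two $h_0\le Q^2$, after $1+\log_2h_0$ evaluations.

Let $h_0>h_1>\dots>h_s$ be the successive values of $h$. Every $\psi(h_i)$ is positive. If $i+2\le s$, then $h_{i+2}<h_{i+1}$, and the minimality of $h_{i+1}$ gives

$$\psi(h_{i+2})\le\psi(h_i)/(16h_i). \tag{18}$$

Suppose that $h_i,\dots,h_{i+3}$ lay in one interval on which $\psi$ is affine. Since $\psi(h_{i+3})\ge0$ and these are distinct integers, we would have
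$$\psi(h_{i+2})\ge\frac{h_{i+2}-h_{i+3}}{h_i-h_{i+3}}\,\psi(h_i)\ge\frac{\psi(h_i)}{h_i},$$
contradicting (18). So each of the intervals in Lemma 2.3(c) contains at most three of the $h_i$, and $s+1\le3M$.

Each of the $s+1$ bisections uses at most $\log_2h_0$ evaluations. The total is at most $1+4M\log_2(Q^2)\le8M\log_2(4Q)$.

The first inequality in (17) is the stopping test; for $h=1$ it follows from $\psi(0)=0$. The second follows from $\psi(h_0)>\frac12\|r\|^2$, from $\psi(h_{i+1})>\psi(h_i)/(16Q^2)$, and from $s\le3M-1$. ∎

**Lemma 5.2.** Let $h$ be returned by the search, and put $z^+:=z-hr$ and $r^+:=G(z^+)$. This step is dissipative, and

$$\|r\|^2-\|r^+\|^2\ge(4Q)^{-6M}\|r\|^2, \tag{19}$$

$$\|z^+-z^*\|^2\,\|r^+\|\le\|z-z^*\|^2\,\|r\|\qquad\forall z^*\in Z^*. \tag{20}$$

*Proof.* Write $\bar g:=g(h-1)$. By (16) and (17),
$$\|\bar g-r\|^2\le(h-1)\psi(h-1)\le\tfrac1{16}\psi(h),\qquad\|r^+-\bar g\|^2\le\psi(h).$$
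Therefore

$$\|r^+-r\|^2\le\tfrac{25}{16}\psi(h),\qquad\|r\|^2-\|r^+\|^2=2\psi(h)-\|r^+-r\|^2\ge\tfrac7{16}\psi(h). \tag{21}$$

Since $25/7<K$ and $h\ge1\ge a$, the step is dissipative. Combining (21) with (17) gives (19).

To prove (20), put $u:=\psi(h)/\|r\|^2$ and $y:=z^+-z^*$. From $\psi(h)\le\|r\|\|r^+-r\|$ and (21), we get $u\le25/16<2$. Applying (9) at $z^++r$ and $z^*$ gives
$$\langle\bar g,y\rangle\ge\langle\bar g,\bar g-r\rangle=\|\bar g-r\|^2-\psi(h-1)\ge-\frac{\|r\|^2}{8h}.$$
Since $\|\bar g-r\|\le\frac14\sqrt u\,\|r\|$, it follows that
$$\begin{aligned}\|z-z^*\|^2&=\|y\|^2+2h\langle r,y\rangle+h^2\|r\|^2\\&\ge\|y\|^2-\tfrac12h\sqrt u\,\|r\|\|y\|+\tfrac34h^2\|r\|^2\\&\ge(1-u/12)\|y\|^2.\end{aligned}$$
On the other hand, (21) gives
$$\|r^+\|^2\le(1-7u/16)\|r\|^2\le(1-u/12)^2\|r\|^2.$$
These two estimates imply (20). ∎

The decrease in (19) is small. What matters is that it does not shrink as the residual approaches a level, and that its logarithm is only of order $M\log(4Q)$. This is enough for the main result.

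**Theorem 5.1.** Let Assumptions 1 and 2 hold, and let $\alpha\in(0,2)$ and $\beta>0$. From every $z^0$, Algorithm 5.1 satisfies

$$\|r^k\|\le4R\rho^k\quad\forall k\ge0,\qquad\rho:=\exp\Big(-\frac1{13MNT}\Big). \tag{22}$$

The rate $\rho$ is uniform: it does not depend on $z^0$ or on the offsets.

More precisely, let $0<\varepsilon\le R$ and $L:=\ln(4R/\varepsilon)$. Let $k_\varepsilon$ be the first index with $\|r^k\|\le\varepsilon$, and let $J\le N-1$ be the number of phases whose level exceeds $\varepsilon/2$. Then

$$k_\varepsilon\le(3+13MJ)\,TL. \tag{23}$$

Reaching this index takes at most $27MNTL$ evaluations of $G$, including those of the searches.

*Proof.* By Lemmas 3.1 and 5.2, every step is dissipative. So Theorem 3.1 applies, and $\|r^k\|\le\|r^0\|\le R$. Note that $L>1$ and $T\ge19$. For now we allow $k_\varepsilon=\infty$.

*Step 1: the searches.* Let $z^*$ be the point of $Z^*$ nearest to $z^0$. By (12) and (20), the product $\|z^k-z^*\|^2\|r^k\|$ is nonincreasing. Hence

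$$\|z^k-z^*\|^2\|r^k\|\le R^3. \tag{24}$$

At any index $k<k_\varepsilon$, this gives $Q\le(R/\varepsilon)^{3/2}$, so $\ln(4Q)\le\frac32L$. By Lemma 5.1, a search at such an index uses at most $18ML$ evaluations, and its cycle has at most $18ML$ ordinary steps. By (19), the search step satisfies

$$\|r^k\|^2-\|r^{k+1}\|^2>e^{-9ML}\varepsilon^2. \tag{25}$$

*Step 2: phases with level above $\varepsilon/2$.* Let such a phase start at $p$. For $k\ge p+T\lceil11ML\rceil$, inequality (14) gives
$$\|r^k\|^2-\delta(p)^2\le e^{-9ML}e^{-2L}R^2<e^{-9ML}\varepsilon^2.$$
If such a $k$ is smaller than $k_\varepsilon$ and step $k$ is a search step, then (25) gives $\|r^{k+1}\|<\delta(p)$. The phase is then over. Consequently the number of indices smaller than $k_\varepsilon$ in this phase is at most
$$T\lceil11ML\rceil+18ML+1\le13TML.$$

*Step 3: the remaining indices.* Suppose that some $p<k_\varepsilon$ has $\delta(p)\le\varepsilon/2$, and take the first one. With $t=T\lceil2L\rceil\le3TL$, inequality (14) gives
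$$\|r^{p+t}\|^2\le\varepsilon^2/4+e^{-2L}R^2<\varepsilon^2.$$
So $k_\varepsilon\le p+3TL$. Together with Step 2, this proves (23).

*Step 4: conclusion.* Since $J\le N-1$, we have $k_\varepsilon\le13MNTL$. Given $k$, put $\varepsilon=4R\rho^k$. If $\varepsilon\ge R$, then (22) is immediate. Otherwise $k_\varepsilon\le k$, and (22) follows.

Every search before $k_\varepsilon$, except possibly the last, is followed by as many ordinary steps as it used evaluations. The number of evaluations is therefore at most
$$1+2k_\varepsilon+18ML\le27MNTL.\qquad∎$$

**Corollary 5.1.** Under the hypotheses of Theorem 5.1, the following hold.

(i) Let $f^*$ be the optimal value. Let $(x_1^*,x_2^*,\lambda^*)$ be a KKT point for which $z^*=A_2x_2^*+\lambda^*/\beta$ is nearest to $z^0$. Then
$$0\le f_1(x_1^{k+1})+f_2(x_2^k)-f^*-\langle\lambda^*,r^k\rangle\le2\beta R^2\rho^{k/2}.$$

(ii) The sequence $\{z^k\}$ converges to a point of $Z^*$. Moreover, $\operatorname{dist}(z^k,Z^*)\le4HR\rho^k$ as soon as $4R\rho^k<\delta_*$.

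*Proof.* The lower bound in (i) is the sum of the subgradient inequalities given by (7). Put $w:=A_2(x_2^k-x_2^*)$. The subgradient inequalities given by (8) yield
$$\begin{aligned}f_1(x_1^{k+1})+f_2(x_2^k)-f^*&\le\langle\lambda^k-\beta r^k,r^k-w\rangle+\langle\lambda^k,w\rangle\\&=\langle\lambda^*,r^k\rangle+\beta\langle r^k,z^k-z^*\rangle-\beta\|r^k\|^2.\end{aligned}$$
By (22) and (24), $\|r^k\|\|z^k-z^*\|\le(R^3\|r^k\|)^{1/2}\le2R^2\rho^{k/2}$. This proves (i).

Once $\|r^k\|<\delta_*$, Corollary 3.1 gives the distance bound and $Q\le H$. Lemma 5.1 then gives $\alpha_k\le\max\{2,H^2\}$. Thus $\sum_k\|z^{k+1}-z^k\|<\infty$, and the limit is a zero of $G$. ∎

**Remark 5.1.** Theorems 3.1, 4.1 and 5.1 use only (9), Lemma 2.3 and $Z^*\ne\emptyset$. They therefore apply to $G=\frac12(I-S)$ for any piecewise affine nonexpansive map $S$ with a fixed point. The constants then depend on the linear parts of $S$ and on the matrices describing its pieces.

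## 6. Examples

The following examples show which features of Theorems 4.1 and 5.1 cannot be removed. In the first four, $A_1=I$, $A_2=-I$ and $b=0$. We write $S_k:=\alpha_0+\dots+\alpha_{k-1}$.

**Example 6.1 (bounded or predetermined factors).** In dimension one, let $f_1(x)=\beta\delta x$ with $\delta>0$, $f_2=0$, $\mathcal X_1=\mathbb R$ and $\mathcal X_2=[0,\infty)$. The number $\delta$ enters only the offsets. From (8),
$$G(z)=\max\{z,0\}-\delta.$$
Take $z^0=-1$. Then $R=1+\delta$, and $z^k=-1+\delta S_k$ as long as this number is nonpositive.

Suppose first that all factors are at most $\bar\alpha$, however they are chosen. For $k\ge1$, the choice $\delta=1/(\bar\alpha k)$ gives $|r^k|=R/(1+\bar\alpha k)$. So the order in (15) is exact.

Next let $\{\alpha_k\}$ be any positive sequence fixed in advance, and put $w_k:=\sup_{\delta>0}|r^k|/R$. We use an overshoot argument, as in [23] for gradient descent. The choice $\delta=1/S_k$ gives $z^k=0$ and $z^{k+1}=\alpha_k\delta$. Therefore
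$$w_k\ge\frac1{1+S_k},\qquad w_{k+1}\ge\frac{|\alpha_k-1|}{1+S_k},\qquad\frac{1+S_{k+1}}{1+S_k}\le1+w_k+w_{k+1}.$$
If $\limsup kw_k<\frac12$, the last inequality gives $1+S_k=O(k^\gamma)$ for some $\gamma<1$. This contradicts the first. Hence $\limsup kw_k\ge\frac12$.

**Example 6.2 (the LASSO).** In (5), take $E=(1\ \ 2)$, $0<\nu\le\min\{1,\beta\}$ and $d=4+3\nu/5$. A KKT point is
$$x_1^*=x_2^*=(0,\,2+\nu/20),\qquad\lambda^*=-\tfrac\nu2(1,2).$$
Start from $x_2^0=(2,1)$ and $\lambda^0=-\nu(1,1)$, so that $R\le3$. Substitution in (8) and (10) shows that, while $\nu S_k<5\beta$,
$$\lambda^k=\lambda^0,\qquad r^k=\frac{\nu}{5\beta}(-2,1),\qquad x_2^k=x_2^0+S_kr^k.$$
Suppose that the factors are at most $\bar\alpha$ and that $\bar\alpha k\ge\max\{1,\beta\}$. Then $\nu=\beta/(\bar\alpha k)$ gives $\|r^k\|\ge R/(7\bar\alpha k)$. Thus the global rates of [8, 9] cannot be made independent of $(d,\nu)$, even for this one matrix.

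**Example 6.3 (the factor $H^2$).** Let $f_1=f_2=0$, and let $\mathcal X_1,\mathcal X_2$ be lines through the origin of $\mathbb R^2$ at an angle $\theta\in(0,\pi/2)$. This example is classical; see, for instance, [12, Example 4] for the resulting iteration. If $P$ and $P'$ are the orthogonal projectors onto the two lines, then $G=P(I-P')+(I-P)P'$. Hence $\langle G(z),z\rangle=\|G(z)\|^2=\sin^2\theta\,\|z\|^2$, and

$$\|z^{k+1}\|^2=\big(\cos^2\theta+(\alpha_k-1)^2\sin^2\theta\big)\|z^k\|^2. \tag{26}$$

Properties (a)–(c) of Lemma 2.3 hold with $N=M=1$ and $H=1/\sin\theta$. Since $-\ln\cos\theta\le\frac12\tan^2\theta$, every choice of factors needs at least $2(H^2-1)\ln(1/\eta)$ steps to multiply a nonzero residual norm by $\eta<1$. For fixed $\alpha$, the order $H^2$ of $T$ in (23) is therefore optimal.

**Example 6.4 (no uniform rate for the distance).** Take the product of Example 6.1 and Example 6.3 with $\theta=\pi/4$. Start from $(-1,y^0)$ with $\|y^0\|=1$. Given $k\ge1$, put $\delta=2^{-k}/(2k)$, so that $R\le2$.

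If $\alpha_i\le2^k$ for all $i<k$, the first coordinate of $z^k$ is at most $-\frac12$. Otherwise some factor exceeds $2^k$. By (26), step $i$ multiplies $\|y^i\|^2$ by at least $\max\{\frac12,\alpha_i^2/4\}$, so $\|y^k\|\ge1$. In both cases $\operatorname{dist}(z^k,Z^*)\ge R/4$.

Thus no choice of factors gives a uniform rate for the distance. This is why Theorem 5.1 is stated for the residual, and why Corollary 5.1(ii) needs a threshold that depends on the offsets.

**Example 6.5 ($H$ alone is not enough).** Consider any deterministic rule for the factors that sees the problem only through values of $G$, and allow it $W$ evaluations. We use the resisting-oracle technique of [24].

Put $n=2W^2$. Run the rule on the linear map $\tilde G(z)=(iz_i/n)_{i=1}^n$ from $z^0=(1,\dots,1)$. Each residual obtained has coordinates $\pi(i/n)$, where $\pi(t)=t\prod_j(1-\alpha_jt)$ has degree at most $W$. Markov's polynomial inequality on $[0,1]$ gives $\max|\pi'|\le n\max|\pi|$. Since $\pi'(0)=1$, we have $\max|\pi|\ge1/n$. At the grid point nearest to a maximizer, $|\pi|$ is at least half its maximum. So every residual obtained has norm at least $1/(2n)$.

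For each $i$, choose a continuous piecewise affine function $G_i$ with slopes in $\{0,1\}$, constant on its two unbounded pieces. Require it to agree with $t\mapsto it/n$ at $0$ and at the $i$th coordinates of all queried points. This is possible because $0<i/n\le1$. The staircase $\{(t-G_i(t),\beta G_i(t)):t\in\mathbb R\}$ is the subdifferential graph of a finite convex piecewise linear function. Let $f_2$ be the separable sum of these functions, and take $f_1=0$, $A_1=A_2=I$, $b=0$ and $\mathcal X_1=\mathcal X_2=\mathbb R^n$.

Then $G(z)=(G_i(z_i))_i$, property (b) of Lemma 2.3 holds with $H=1$, and $R\le\sqrt n$. The rule cannot distinguish $G$ from $\tilde G$. All residuals it obtains with $W$ evaluations therefore have norm at least $R/(6W^3)$. Hence no such rule has a linear rate that depends on the problem only through $H$.

## 7. Conclusions

For solvable problems with piecewise linear subdifferentials, we determined how fast the GADMM residual decreases when the matrices and the penalty are fixed and the remaining data vary. With a constant factor in $(0,2)$, the residual is $O(R/k)$, and this order is attained on a two-variable LASSO. With the line search of Section 5, it decreases at a global linear rate independent of the starting point and the offsets, and the search adds only a constant factor to the work bound.

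These are worst-case results in exact arithmetic. The decrease guaranteed by (19) can be below machine precision, and we have not tested the search numerically. The number $N$ can be exponential in the dimension. Example 6.5 shows that some dependence on the size of the problem is needed for deterministic rules that use only values of $G$. Whether a rule for the relaxation factor can make this dependence polynomial for the LASSO is left open.
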